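# The High-Resolution Limit of Causal Oversampled Analog to Digital Converters with Uniform Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best error exponent of a causal Analog to Digital Converter (ADC) with a uniform quantizer, in the limit of high oversampling followed by high resolution. The input is an arbitrary sequence in $[-1,1]$. The output levels have spacing $\delta\le2$ and extend to $\pm(1+h)$. The error is measured on a fixed number of narrow bands that together occupy a fraction $1/\lambda$ of the spectrum. With $\kappa=2h/\delta$, the optimal worst-case root mean square error is
$$\Big((1+o(1))\,\kappa\sqrt{2/(\pi e)}\Big)^{-\lambda}$$
as $\lambda\to\infty$ and then $\kappa\to\infty$. The lower bound holds for every causal converter, including randomized ones, and already for independent uniformly distributed input samples. The upper bound is attained by a Delta-Sigma modulator with polynomial error feedback that never overloads, on any input. Both bounds follow from the asymptotic solution of a nonlinear peak-to-peak control problem for an all-pass system.

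## I. INTRODUCTION AND MOTIVATION

An oversampled Analog to Digital Converter (ADC) trades speed for accuracy. At each sample it emits one of finitely many levels, and it tries to keep its error out of a passband that occupies a fraction $1/\lambda$ of the spectrum. The in-band error can be made exponentially small in $\lambda$, and the basic question is the value of the best exponent. The obstacle is saturation. Stronger noise shaping requires larger excursions of the output, and the quantizer has only finitely many levels beyond the input range.

The standard architecture is the Delta-Sigma Modulator (DSM). Its error exponent has been computed under additive noise models in which overload is neglected or permitted with small probability [4]–[6]. Deterministic analysis gave stable modulators of every order [7] and then exponential accuracy [8], [9]. Counting arguments bound the exponent from the other side [10]. These constructions and counting bounds do not meet.

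Osqui, Megretski and Roozbehani removed the restriction to a particular architecture. They optimized over all causal converters [1], and obtained numerical lower bounds for a given shaping filter from a game between the input and the output [2]. Osqui and Megretski then proved that a greedy DSM is optimal when the quantizer has so many levels, relative to the filter, that saturation plays no role [3]. This leaves open the regime in which saturation determines the performance.

In this paper we solve that regime asymptotically, for uniform quantizers whose step is at most the length of the input range and for lowpass, bandpass and multiband filters. Let $\kappa$ be the number of quantizer steps outside the input range. As $\lambda\to\infty$ and then $\kappa\to\infty$, the best causal ADC gains
$$\log_2\kappa-\tfrac12\log_2\tfrac{\pi e}{2}+o(1)=\log_2\kappa-1.047\ldots+o(1)$$
bits of in-band accuracy per unit of oversampling. No noise model is assumed and no overload event is discarded. The result concerns many-level quantizers, and does not cover one-bit converters.

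The underlying control problem is a peak-to-peak problem, a class in which nonlinear feedback can outperform linear feedback [11]. It is also related to vector balancing, where dimension-free bounds are now known [12], and where an exact online limit has been characterized for independent Gaussian vectors [13]. Here the vectors are deterministic and the disturbance is adversarial. Our main tool is a conditional central limit theorem for the Fourier coefficients of a random point of a cube. Its proof uses the $\ell^p$ perturbation idea of Meyers [14] and a dynamical representation of log-concave measures in the spirit of [15]. We also use Lindeberg's replacement method.

Section II formulates the problem, and Section III explains the approach. Section IV states the theorems, Section V evaluates the formula, and Section VI concludes. The proofs are in the Appendix.

### Notation and Terminology

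- A *filter* is a function $f(\omega)=\sum_k f[k]e^{ik\omega}$ with real coefficients. It acts on sequences by convolution, and its adjoint is $\bar f$. It is *causal* if $f[k]=0$ for $k<0$. We write $\|f\|_1=\sum_k|f[k]|$, and $S$ for the unit delay.
- Integrals over the circle are normalized to total mass one. For smooth, even $g>0$, the *outer* filter with modulus $g$ is the causal, causally invertible filter $f$ with $|f|=g$ and $f[0]=\exp\int\log g$.
- The Euclidean norm is $|\cdot|$. For a matrix $K$, we write $\|K\|$ for the operator norm, $\|K\|_{HS}$ for the Hilbert–Schmidt norm, and $\|K\|_r=\sum_k|\mathrm{row}_kK|$.

## II. PROBLEM FORMULATION

The model is that of [1], [2], with quadratic cost.

### A. Converters

Let $U$ be an arithmetic progression with step $\delta\in(0,2]$ and extreme points $\pm(1+h)$, where $h>0$. Put
$$\kappa=2h/\delta=|U|-1-2/\delta .$$
An ADC maps an input $r:\mathbb Z_+\to[-1,1]$ to an output $u[k]=\Upsilon_k(r[0],\dots,r[k])\in U$, where the maps $\Upsilon_k$ are Borel. A *randomized* ADC may also use a random seed that is independent of the input. The error is $w=r-u$, extended by zero to negative times.

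### B. Shaping Filters

Fix finitely many distinct center frequencies $\omega_j$ and weights $\rho_j>0$ with $\sum\rho_j=1$. We assume that this configuration is symmetric under $\omega\mapsto-\omega$. The passband at oversampling ratio $\lambda$ is
$$\Pi_\lambda=\bigcup_j\{\omega:|\omega-\omega_j|\le\pi\rho_j/\lambda\}.$$
Let $G_\lambda$ be stable, strictly causal rational filters with $|G_\lambda|\le1$ everywhere, $|G_\lambda|\ge1/2$ on $\Pi_\lambda$, and
$$\lambda^{-1}\log\sup_{\omega\notin\Pi_{\theta\lambda}}|G_\lambda(\omega)|\to-\infty\qquad\text{for every }\theta\in(0,1).\tag{1}$$
In the lowpass case, an example is the delayed Butterworth filter of order $\lceil\lambda^2\rceil$ with cutoff $\pi/\lambda$.

### C. Performance Measures

Let $q=G_\lambda w$. The optimal worst-case performance is
$$\gamma_\lambda(U)=\inf_{\text{ADC}}\ \sup_r\ \limsup_{N\to\infty}\frac1N\sum_{k<N}q[k]^2 .$$
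We also consider the average-case quantity
$$\bar\gamma_\lambda(U)=\inf_{\text{randomized ADC}}\ \limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\,q[k]^2 ,$$
where the $r[k]$ are independent and uniform on $[-1,1]$. Since $q$ is bounded, Fatou's lemma gives $\bar\gamma_\lambda\le\gamma_\lambda$.

## III. OUR APPROACH

### A. The All-Pass Limit

Consider an outer filter with gain about $e^{-\alpha\lambda}$ on the passband and gain one elsewhere. Its leading coefficient is $e^{-\alpha}$. As $\lambda\to\infty$ it tends to the causal all-pass filter $\Theta$, with group delay $\alpha\tau$, where
$$\Theta(\omega)=\exp\Big(-i\alpha\sum_j\rho_j\cot\frac{\omega-\omega_j}2\Big),\qquad \tau(\omega)=\sum_j\frac{\rho_j}{2\sin^2((\omega-\omega_j)/2)} .$$
To control the singularities of $\Theta$, put
$$\Delta(\omega)=\prod_j\big(1-e^{i(\omega-\omega_j)}\big)^2 .$$
Then $\Delta[0]=1$, $\int\log|\Delta|=0$, and $\Delta/|\Delta|$ is smooth. The derivatives of $\Delta\Theta$ and $\Delta\bar\Theta$ are $O(\alpha)$, so both filters have $\|\cdot\|_1=O(\alpha)$.

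### B. The Control Problem

An adversary chooses a normalized quantization error $e[k]\in[-1,1]$. A controller chooses $v[k]$ before seeing $e[k]$. We ask for the largest $s$ at which the controller can guarantee
$$\|\Delta\Theta(v+se)\|_\infty\le1 .\tag{2}$$
Such a controller gives an ADC with $|w|\le h$ and step $\delta=2hse^{-\alpha}$. Its exponent is therefore $\alpha=\log(s\kappa)$. A convexity argument gives a reduction in the other direction, for arbitrary ADCs.

### C. The Origin of the Constant

For large $\alpha$, the filter $\Theta$ delays different frequencies by very different amounts. A block of its output therefore receives its sub-bands one after another. Each sub-band is a sum of many small contributions, so its unpredictable part is nearly Gaussian. The controller can choose its mean as a function of the earlier sub-bands.

A nearly uniform random point of a cube has the same description: each sub-band is nearly Gaussian given the earlier ones. The controller can thus make the output block fill the cube. Equating entropies per sample gives $\frac12\log(2\pi es^2)=\log2$, whose solution is
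$$s_0=\sqrt{2/(\pi e)} .$$
The gradient of the logarithmic density of the random point supplies a dual certificate, which shows that no larger $s$ is possible.

## IV. THEORETICAL STATEMENTS

All thresholds below may depend on the configuration $(\omega_j,\rho_j)$.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $\kappa_0$ with the following property. If $U$ and $G_\lambda$ are as in Section II and $\kappa\ge\kappa_0$, then for all sufficiently large $\lambda$,
$$\big((1+\varepsilon)s_0\kappa\big)^{-2\lambda}\le\bar\gamma_\lambda(U)\le\gamma_\lambda(U)\le\big((1-\varepsilon)s_0\kappa\big)^{-2\lambda}.$$
The upper bound is attained by a deterministic, time-invariant error feedback modulator that satisfies $|w[k]|\le h$ for all inputs and all $k$.

*Proof:* See Section VII-E.

The next two theorems identify $s_0$ as the limiting threshold of the control problem.

**Theorem 2.** Let $0<s<s_0$. For all sufficiently large $\alpha$ there is an odd multilinear polynomial $\mathcal P$ in finitely many variables such that $v[k]=\mathcal P(e[k-1],e[k-2],\dots)$ satisfies (2) for every $e:\mathbb Z\to[-1,1]$.

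*Proof:* See Section VII-C.

**Theorem 3.** Let $s>s_0$. For all sufficiently large $\alpha$ there is no jointly stationary triple of random sequences $(w,v,\xi)$ such that:

1. $\|w\|_\infty\le1$ and $\|\Delta\bar\Theta w-v-s\xi\|_\infty\le1/\alpha$;
2. for every $k$, the variables $\xi[k],\xi[k+1],\dots$ are independent uniform signs, jointly independent of $(\xi[j-1],v[j])_{j\le k}$.

*Proof:* See Section VII-D.

**Remark 1.** Linear feedback under the usual no-overload condition falls short by an unbounded number of bits. Let $w=\frac\delta2F_\lambda e$, where $F_\lambda$ is causal, $F_\lambda[0]=1$ and $\|F_\lambda\|_1\le\kappa+2$. The input can make $e$ uniform white noise, so the worst-case cost is at least $\frac{\delta^2}{12}\int|G_\lambda F_\lambda|^2$. Suppose this cost is $O(e^{-2(\alpha+1)\lambda})$. Take $N_\lambda$ from Lemma 5 below, with $\varphi$ supported in $[-\pi,\pi]$ and $\alpha\max\varphi<\alpha+1$. Then, as $\lambda\to\infty$,
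$$e^\alpha=\int F_\lambda/N_\lambda=\int F_\lambda\bar\Theta+o(1)\le(\kappa+2)\max_k|\Theta[k]|+o(1).$$
Van der Corput's lemma, applied away from the poles and critical points of $\tau$, shows that $\max_k|\Theta[k]|\to0$ as $\alpha\to\infty$. Hence $e^\alpha=o(\kappa)$.

## V. NUMERICAL EXAMPLE

Suppose that $U$ has $2^b$ levels and that the input occupies the fraction $\mu=1/(1+h)$ of its range. Then $\kappa=(1-\mu)(2^b-1)$. For fixed $\mu$ and $b\to\infty$, Theorem 1 gives the following exponents, up to $o(1)$.

| Input fraction $\mu$ | Bits per unit of oversampling |
|---|---|
| $1/4$ | $b-1.462$ |
| $1/2$ | $b-2.047$ |
| $3/4$ | $b-3.047$ |

For comparison, the model of [5], which neglects overload, predicts about $b-1.21$ at loading factor four. None of the three configurations can reach that value for large $b$.

The loss $\frac12\log_2(\pi e/2)$ is the sum of two familiar terms. One is the space-filling loss $\frac12\log_2(\pi e/6)$ of scalar quantization [16]. The other is $\frac12\log_23$, which compares the worst-case squared error $\delta^2/4$ with the average $\delta^2/12$. By Theorem 1, both terms are incurred even for random input.

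## VI. CONCLUSION

We found the high-resolution error exponent of causal ADCs with uniform quantizers of step at most two and finitely many narrow passbands. In this limit the exponent depends only on the number of spare quantizer steps. It is unchanged by moving the bands, by randomizing the converter, or by replacing the worst-case input with independent uniform samples.

The proof gives neither a practical value of $\kappa_0$ nor an efficient way to evaluate the feedback polynomial. It also leaves open the exponent for a fixed small alphabet, such as the three-level alphabet of [2].

## VII. APPENDIX

In Sections VII-A to VII-D, asymptotic notation refers to $\alpha\to\infty$. Put
$$\Lambda=\log\alpha,\qquad R=\lceil\Lambda^8\rceil,\qquad m=\lceil\exp\Lambda^{3/4}\rceil,\qquad B=mR .$$
Note that $B^{O(1)}=\alpha^{o(1)}$. We use the following conventions.

- "Poly" denotes a quantity bounded by a fixed power of $\Lambda$.
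- A quantity is *negligible* if it is $O(\Lambda^{-N})$ for every $N$.
- $O(\alpha^{-\infty})$ means $O(\alpha^{-N})$ for every $N$.
- An event is *overwhelming* if it fails with probability $O(\alpha^{-\infty})$.

Besides the Azuma–Hoeffding inequality, we use two standard estimates.

- *Concentration* [17]. Under a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\ge cI$, a 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-cx^2/2}$.
- *Freedman's inequality* [18]. Let a martingale start at zero and have increments bounded by $b$. The probability that its modulus exceeds $x$ while the sum of its conditional variances is at most $v$ is at most $2\exp(-x^2/(2v+2bx))$.

### A. The Sub-Bands of a Random Point of a Cube

The function $\tau$ is an even, nonconstant rational function of $e^{i\omega}$. Choose $\infty=\tau_0>\tau_1>\dots>\tau_m=0$ so that the sets
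$$\Omega_i=\{\tau_i<\tau\le\tau_{i-1}\}$$
have equal measure. Each $\Omega_i$, and each union $\bigcup_{j>i}\Omega_j$, is symmetric and consists of $O(1)$ arcs.

Identify $\mathbb R^B$ with the sequences supported in $\{1,\dots,B\}$, and let $\mathbf e_\omega=B^{-1/2}(e^{ik\omega})_{k=1}^B$. Let $E_i$ be the space of real vectors in the span of the $\mathbf e_\omega$ with $\omega\in\Omega_i\cap(2\pi/B)\mathbb Z$. Let $P_i$ be the orthogonal projection onto $E_i$. For $X\in\mathbb R^B$, write $X_i=P_iX$ and $X_{<i}=\sum_{j<i}X_j$. Since $\dim E_i=R+O(1)$,
$$\|\theta\|_\infty\le\sqrt{2/m}\,|\theta|\qquad(\theta\in E_i).\tag{3}$$

Fix a smooth function $\psi_0$ that vanishes on $(-\infty,0]$ and has $\psi_0(1)>0$, $0\le\psi_0''\le1$ and bounded third derivative. With $\beta=\Lambda^{1/20}$, define
$$\psi(x)=\frac{x^2}{2\beta}+\beta\psi_0\big(\beta(|x|-1)\big),\qquad V(X)=\sum_{k=1}^B\psi(X[k]).$$
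Then $c\le\psi''\le C$, where $c=1/\beta$ and $C=2\beta^3$, and $|\psi'''|\le$ poly.

Let $\mu_0$ be the probability density proportional to $e^{-V}$. Let $\mu_1$ be $\mu_0$ conditioned on $\|X\|_\infty\le1+1/\beta$. Both are even product measures. Under $\mu_0$, a given coordinate violates this bound with probability $O(e^{-\psi_0(1)\beta})$. Hence
$$\mu_1\le e^{\epsilon B}\mu_0\quad\text{with }\epsilon\text{ negligible}.\tag{4}$$
Also $\int_{\mathbb R}e^{-\psi}\to2$, and $\mathbb EV(X)=o(B)$ under either measure.

Let $Q=\sum_{j>i}P_j$. For $y\in E_1\oplus\dots\oplus E_i$, define
$$F_i(y)=-\log\int_{\operatorname{ran}Q}e^{-V(y+x)}\,dx,\qquad H_i(y)=P_i\nabla^2F_i(y)P_i .$$

**Lemma 1.** We have $cI\le\nabla^2F_i\le CI$. The map $H_i$ is Lipschitz, from the Euclidean norm to the operator norm, with a negligible constant, uniformly in $i$.

*Proof:* The lower Hessian bound is Prékopa's theorem applied to $V-c|\cdot|^2/2$. The upper bound holds because $\nabla^2F_i$ is a compression of the conditional mean of $\nabla^2V$ minus a covariance matrix.

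The Dirichlet kernel bound gives $\|Q\|_{\infty\to\infty}=O(\log B)\le\Lambda$. Define $p>2$ by $1-2/p=c/(2C\log\Lambda)$. By Riesz–Thorin interpolation, $\|Q\|_{p\to p}\le e^{c/2C}$. By (3), every unit vector $\theta\in E_i$ satisfies
$$\|\theta\|_p\le(2/m)^{(1-2/p)/2}.$$
This is negligible, since $\log m\ge\Lambda^{3/4}$ and $C/c=2\Lambda^{1/5}$.

Suppose that $\dot\zeta=-Q(D(t)\zeta+f(t))$ and $\zeta(0)=0$, where $D(t)$ is diagonal with entries in $[c,C]$. Then $\zeta$ stays in the range of $Q$, and
$$\zeta(t)=\int_0^te^{-C(t-t')}Q\big((C-D)\zeta-f\big)(t')\,dt'.$$
Since $e^{c/2C}(1-c/C)\le1-c/2C$, it follows that
$$\sup_t\|\zeta\|\le\frac4c\sup_t\|f\|\quad\text{in both the 2-norm and the }p\text{-norm}.\tag{5}$$

Consider the Langevin equation
$$dx=-Q\nabla V(x)\,dt+\sqrt2\,Q\,d\mathsf W,\qquad x(0)=y,$$
where $\mathsf W$ is Brownian motion. By strong convexity, the law of $x(t)$ converges in quadratic Wasserstein distance to $\mu_0(\cdot\mid X_{\le i}=y)$. Therefore
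$$\nabla F_i(y)=\lim_{t\to\infty}\mathbb E\,(I-Q)\nabla V(x(t)).$$

Let $\theta\in E_i$ be a unit vector. Let $\zeta$ be the derivative of $x(t)$ with respect to $y$ in the direction $\theta$, and put $D=\nabla^2V(x(t))$. Then $\dot\zeta=-QD\zeta$ and $\zeta(0)=\theta$. Use primes for the same objects started at $y'$ with the same Brownian path. Applying (5) to $\zeta-\theta$ and to $x-x'-(y-y')$ gives
$$\|\zeta\|_\infty\le\text{poly}\cdot\|\theta\|_p,\qquad|x-x'|\le\text{poly}\cdot|y-y'| .$$
Consequently
$$|(D-D')\zeta|\le\sup|\psi'''|\;|x-x'|\;\|\zeta\|_\infty\le\text{poly}\cdot\|\theta\|_p|y-y'|.$$
A third application of (5), to $\zeta-\zeta'$ with $f=(D-D')\zeta$, gives a bound of the same form for $|D\zeta-D'\zeta'|$.

Now $\mathbb E\,D\zeta$ is the derivative of $\mathbb E\nabla V(x(t))$ in the direction $\theta$. Thus the difference quotients of $\mathbb E\nabla V(x(t))$ in that direction are Lipschitz in $y$, with a negligible constant independent of $t$. Let $t\to\infty$, and then let the increment tend to zero. ∎

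Call a randomized map $Z\mapsto X$ *sequential* if each $X_i$ is a Borel function of $X_{<i}$, $Z_i$ and a fresh independent random variable.

**Lemma 2.** Let $\mu\in\{\mu_0,\mu_1\}$. There is a symmetric matrix $A$ that commutes with all $P_i$, has spectrum in $[C^{-1/2},c^{-1/2}]$, and satisfies
$$(\det A)^{1/B}\to s_0 .$$
There is also a sequential map that sends a standard Gaussian $Z$ to $X\sim\mu$ and has the following properties.

(a) If $\mu=\mu_0$, then $\sum_i\mathbb E|P_i\nabla F_i(X_{\le i})-A^{-1}Z_i|^2=o(B)$.

(b) If $\mu=\mu_1$, there are functions $d_i(X_{<i})\in E_i$ whose sum satisfies $|d|\le B^2$ for every $Z$. For each fixed $\theta$ with $\max_i|P_i\theta|\le m^{-1/2}$, the event
$$|\langle\theta,AZ+d-X\rangle|\le1/\Lambda$$
is overwhelming, uniformly in $\theta$.

*Proof:* *Gaussian approximation.* Let $X\sim\mu$. Define $A$ on $E_i$ by $A^{-2}=\mathbb EH_i(X_{<i})$. Let $b_i$ minimize $y\mapsto F_i(X_{<i}+y)$ on $E_i$, so that $|b_i|\le|P_i\nabla F_i(X_{<i})|/c$.

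Apply concentration to the coordinates of the odd maps $X_i$ and $P_i\nabla F_i(X_{<i})$, and to the entries of $H_i(X_{<i})$, in an orthonormal basis of $E_i$. By Lemma 1, on an overwhelming event we have, for all $i$ and all $y\in E_i$,
$$|X_i|+|b_i|\le\text{poly},\qquad\|H_i(X_{<i}+y)-A^{-2}P_i\|\le\epsilon'(1+|y|),\tag{6}$$
with $\epsilon'$ negligible. On this event, compare the functions
$$F_i(X_{<i}+y)-F_i(X_{<i}+b_i)\qquad\text{and}\qquad\tfrac12|A^{-1}(y-b_i)|^2 .$$
By Taylor's formula, they and their gradients differ negligibly on any ball of radius poly about $b_i$. Both lie between $\frac c2|y-b_i|^2$ and $\frac C2|y-b_i|^2$, and $\dim E_i\le$ poly. The two corresponding probability densities therefore have negligible mass outside a suitable ball of this kind.

Let $p_i^0$ and $p_i^1$ be the conditional densities of $X_i$ given $X_{<i}$ under $\mu_0$ and $\mu_1$. We have shown that, on the event (6), $p_i^0$ is negligibly close to $\mathcal N(b_i,A^2P_i)$ in total variation. The logarithms of these two densities at $X_i$ also differ negligibly.

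Let $t_i$ be the total variation distance between that Gaussian and the conditional law of $X_i$ under $\mu$. We claim that
$$m^{-1}\textstyle\sum_it_i\ \text{ is negligible on an overwhelming event.}\tag{7}$$
Only the case $\mu=\mu_1$ remains. Put $a_i=\int\sqrt{p_i^0p_i^1}$. Under $\mu_1$, the product $\prod_ia_i^{-1}\sqrt{p_i^0/p_i^1}(X_i)$ has mean one. By (4), $\mathbb E\prod a_i^{-1}\le e^{\epsilon B/2}$. Hence $\sum(1-a_i)\le\epsilon B/2+\Lambda^2$ on an overwhelming event. The total variation distance between $p_i^0$ and $p_i^1$ is at most $\sqrt{2(1-a_i)}$, so (7) follows by Cauchy–Schwarz.

*The map.* Given $X_{<i}$, propose $b_i+AZ_i$ as the value of $X_i$. Accept it with probability equal to the ratio of the required conditional density to the Gaussian density, capped at one. On rejection, sample from the normalized positive part of the difference of these densities. For Gaussian $Z$ this gives $X\sim\mu$, and for any $Z$ it keeps $X$ in the support of $\mu$. The discrepancy
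$$Y_i=X_i-b_i-AZ_i$$
is nonzero with conditional probability at most $t_i$. For some $\varrho\le$ poly, the event $\max_i|Y_i|\le\varrho$ is overwhelming.

*The determinant.* We have $\mu_0(X)=\prod_ip_i^0(X_i)$. On the event (6), this gives
$$V(X)+B\log\int_{\mathbb R}e^{-\psi}=\tfrac12\sum_i|Z_i+A^{-1}Y_i|^2+\log\det A+\tfrac B2\log2\pi+o(B).$$
In probability, the left side is $B\log2+o(B)$. By (7), the sum on the right is $B+o(B)$ in probability. Hence $(\det A)^{1/B}\to2/\sqrt{2\pi e}=s_0$.

*Part (a).* The $i$th difference is negligible when (6) holds and $Y_i=0$. Under $\mu_0$ the complementary event has negligible probability. Both terms have fourth moments at most poly, because $P_i\nabla F_i$ is odd and $C$-Lipschitz. Cauchy–Schwarz gives (a).

*Part (b).* Let $Y_i'=Y_i1\{|Y_i|\le\varrho\}$, and set $d_i=b_i+\mathbb E[Y_i'\mid X_{<i}]$, where the expectation is computed for Gaussian $Z_i$. The bound on $d$ follows from $|b_i|\le(C/c)|X|$. On an overwhelming event,
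$$X-AZ-d=\sum_i\big(Y_i'-\mathbb E[Y_i'\mid X_{<i}]\big).$$
The inner product of this sum with $\theta$ is a martingale sum. Its increments are at most $2\varrho m^{-1/2}$, and its total conditional variance is at most $\varrho^2m^{-1}\sum t_i$. Freedman's inequality and (7) give (b). ∎

### B. Separation of the Sub-Bands in Time

Let $\Sigma$ consist of the endpoints of the arcs of all $\Omega_i$, together with the poles and critical points of $\tau$. Then $|\Sigma|=O(m)$. Put $\eta=\sqrt R/B$. By mollifying indicator functions at scale $\eta$, choose even cutoffs $0\le\chi_i\le1-1/R$ such that:

- $\chi_i=0$ outside $\Omega_i$ and within distance $\eta$ of $\Sigma$;
- $\chi_i=1-1/R$ at points of $\Omega_i$ at distance at least $2\eta$ from $\Sigma$.

Define
$$M=\sum_i\chi_iP_i:\mathbb R^B\to\ell^2(\mathbb Z),\qquad J_i=\{k\in\mathbb Z:\tau_i<-k/\alpha\le\min(\tau_{i-1},B^2)\}.$$
The integer intervals $J_i$ are disjoint and ordered in time as $J_1<J_2<\dots<J_m$. We also use $I$ for the inclusion of $\mathbb R^B$ in $\ell^2(\mathbb Z)$.

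Call a function *tame* if it and its derivatives of each fixed order are $B^{O(1)}$. The $\chi_i$ are tame, and $1/\Delta$ is tame on their supports.

**Lemma 3.**

(a) We have $\|I-M\|_r=O(B\Lambda^{-2})$ and $|P_i\,\mathrm{row}_kM|\le m^{-1/2}\min(1,4B^2/k^2)$.

(b) Let $A$ be symmetric, commute with all $P_i$, and have spectrum in $[1/\Lambda,\Lambda]$. Then $B^{-1}\sum_{t\in\mathbb Z}S^tMAM^*S^{-t}$ is a filter $g_A\ge0$, and $g_I\le1$. Let $\Gamma$ be the outer filter with modulus $g_A/|\Delta|+\Lambda^{-2}$, and let $\Phi=\Delta\Gamma/|\Delta\Gamma|$. Then $\Gamma$ and $\Phi$ are tame, and
$$\Delta\Gamma=(g_A+\Lambda^{-2}|\Delta|)\Phi,\qquad\Gamma[0]\ge(1-o(1))(\det A)^{1/B}.\tag{8}$$

(c) Let $f$ be tame on the supports of the $\chi_i$, with $f(-\omega)=\overline{f(\omega)}$. Put $K_f=\sum_i1_{J_i}f\bar\Theta MP_i$, where $1_{J_i}$ restricts a sequence to $J_i$. Then
$$\|K_f-f\bar\Theta M\|_r=O(\alpha^{-\infty}),\qquad|\mathrm{row}_kK_f|\le\alpha^{-1/3},\qquad\|K_f\|_r\le\alpha^{2/3}B^2 .$$
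If $|f|=1$, then $\|K_f\|\le1-1/R$.

*Proof:* (a) The Fourier transform of $\mathbf e_\omega$ has energy $O(1/(B\eta))=O(R^{-1/2})$ at distance more than $\eta$ from its peak. Only $O(BR^{-1/2})$ grid frequencies lie within $3\eta$ of $\Sigma$. Summing over the grid gives
$$\|I-M\|_{HS}^2=O(BR^{-1/2}).\tag{9}$$
By Cauchy–Schwarz, the rows with $|k|\le2B$ contribute $O(BR^{-1/4})$ to $\|I-M\|_r$.

For every $k$, we have $|P_i\,\mathrm{row}_kM|^2\le\int\chi_i^2\le1/m$. Two integrations by parts give $\chi_i[k]=O(1/(\eta k^2))$. For $|k|>2B$, this improves the bound to
$$|P_i\,\mathrm{row}_kM|=O\big(m^{-1/2}B^2/(Rk^2)\big).$$
These rows contribute $O(B/R)$, which proves (a).

(b) Choose an orthonormal eigenbasis $\theta_n\in E_{i(n)}$ of $A$, with eigenvalues $a_n$. Then
$$g_A=\sum_na_n\nu_n,\qquad\nu_n(\omega)=\chi_{i(n)}(\omega)^2|\langle\theta_n,\mathbf e_\omega\rangle|^2 .$$
Thus $\sum\nu_n=g_I\le1$ and $\int\nu_n\le1/B$. By (9), $\int g_I=\|M\|_{HS}^2/B=1-O(\Lambda^{-2})$. Concavity of the logarithm gives
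$$\log(g_A+\Lambda^{-2}|\Delta|)\ge\sum_n\nu_n\log a_n+(1-g_I)\log(\Lambda^{-2}|\Delta|).$$
Integrate, and apply Cauchy–Schwarz to the last term. Since $\int\log|\Delta|=0$, we obtain
$$\log\Gamma[0]\ge B^{-1}\log\det A-O(\Lambda^{-1}\log\Lambda).$$

The modulus of $\Gamma$ is tame and at least $\Lambda^{-2}$, so its logarithm is tame. Harmonic conjugation maps $C^{k+1}$ boundedly into $C^k$. Hence $\Gamma$ and $\Phi$ are tame.

(c) For a unit vector $\theta\in E_i$, the $k$th entry of $f\bar\Theta M\theta$ is an oscillatory integral over $\operatorname{supp}\chi_i$. Its amplitude is tame, and its phase has derivative $-(\alpha\tau+k)$.

At distance at least $\eta/2$ from $\Sigma$, the function $\tau$ is tame, $\tau\le B^2/2$, and $|\tau'|\ge B^{-O(1)}$. Van der Corput's second derivative estimate [19, Ch. VIII] therefore bounds every entry by $B^{O(1)}\alpha^{-1/2}$. This gives the row bound. The bound on $\|K_f\|_r$ follows because $K_f$ has at most $\alpha B^2$ nonzero rows.

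For $k\notin J_i$, the same properties of $\tau$ give $|\alpha\tau+k|\ge B^{-O(1)}(\alpha+|k|)$ on $\operatorname{supp}\chi_i$. Integrating by parts $N$ times bounds the entry by $B^{O_N(1)}(\alpha+|k|)^{-N}$. This proves the first estimate. The last assertion holds because the $J_i$ are disjoint. ∎

Call $\xi:\mathbb Z\to[-3,3]$ an *admissible noise* if, for some filtration, it is a martingale difference sequence with conditional variance one.

**Lemma 4.** Let $K=K_f$ with $|f|=1$. Let $\xi$ be admissible, let $Z'$ be an independent standard Gaussian vector, and put
$$Z=K^*\xi+(I-K^*K)^{1/2}Z' .\tag{10}$$
Uniformly over $\xi$ and Borel functions $T:\mathbb R^B\to[0,1]$,
$$\mathbb ET(Z)\le(1+\alpha^{-1/4})\,\mathbb ET(Z')+O(\alpha^{-\infty}).$$
Moreover, $Z_i$ depends only on $Z_i'$ and on the restriction of $\xi$ to $J_i$.

*Proof:* The last statement holds because $KP_i$ is supported on $J_i$, so that $K^*K$ commutes with $P_i$.

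Let $\theta_k$ be the rows of $K$, let $\mathsf g_k$ be independent standard normal variables, and fix $N$. Put
$$T_k(z)=\alpha^{-N}+\mathbb E\,T\Big(z+\sum_{j>k}\mathsf g_j\theta_j+(I-K^*K)^{1/2}Z'\Big).$$
The Gaussian vector here has covariance at least $I/R$. Thus a derivative of $T_k$ of order $n\le3$ in a unit direction is at most $R^{n/2}\,\mathbb E[T\,|\mathrm{He}_n(\mathsf g)|]$ in modulus, where $\mathrm{He}_n$ is the Hermite polynomial and $\mathsf g$ is standard normal. Splitting at $|\mathsf g|=\Lambda$ bounds this by $\text{poly}\cdot T_k$. In particular, $\log T_k$ is poly-Lipschitz.

The variables $\xi[k]$ and $\mathsf g_k$ have the same first two conditional moments. Taylor expansion therefore gives
$$\mathbb E\big[T_k(z+\xi[k]\theta_k)\mid\text{past}\big]\le(1+\text{poly}\cdot|\theta_k|^3)\,T_{k-1}(z).$$
Iterate over the finitely many nonzero rows, and use $\sum_k|\theta_k|^3\le B\alpha^{-1/3}$. ∎

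### C. Proof of Theorem 2

Take $A$ and $d$ from Lemma 2 for $\mu_1$, and take $\Gamma,\Phi$ from Lemma 3(b). Then $\Gamma[0]\ge s_0-o(1)$. Put $K=K_{\bar\Phi}$ and $K'=K_{1/\Delta}$.

*Step 1: one block.* Let $x=AZ+d$, first with $Z$ standard Gaussian. Write
$$Mx=X-(I-M)X+M(x-X).$$
For $|k|\le B^2$, set
$$a_k=(1+1/\beta)1_{[1,B]}(k)+\Lambda|\mathrm{row}_k(I-M)|+\Lambda^{-1}\min(1,4B^2/k^2).$$
For $|k|>B^2$, set $a_k=2\sqrt B\,|\mathrm{row}_kM|$. Lemma 3(a) gives $\sum_ka_k\le(1+o(1))B$.

The event that $|(Mx)[k]|\le a_k$ for all $k$ is overwhelming. For $|k|\le B^2$, the three terms of $Mx$ are controlled by the support of $\mu_1$, by Hoeffding's inequality, and by Lemmas 2(b) and 3(a), respectively. For larger $|k|$ it suffices that $\|x\|_\infty\le2$, which follows from Lemma 2(b) and (3).

By Lemma 4, this event remains overwhelming when $Z$ is given by (10), for any admissible noise. Since $\|Mx\|_1\le B^{O(1)}(1+|Z|)$ and $\mathbb E|Z|^2=B$, we obtain
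$$\mathbb E\sum_k\big(|(Mx)[k]|-a_k\big)_+=O(\alpha^{-\infty}).\tag{11}$$

*Step 2: feedback for admissible noise.* For each $t\in\mathbb Z$, apply this construction to $S^{-t}\xi$. Let $d^t$ and $x^t$ be the averages of $d$ and $x$ over all auxiliary randomness, with $\xi$ fixed. Then
$$x^t=AK^*S^{-t}\xi+d^t,$$
and (11) holds for $x^t$ by convexity. Let $\Gamma'$ be the truncation of $\Gamma$ to delays at most $\alpha$. Tameness gives $\|\Gamma-\Gamma'\|_1=O(\alpha^{-\infty})$. Define
$$y=\Gamma'\xi+B^{-1}\sum_tS^tK'd^t .$$

The component $P_id^t$ acts only at times in $t+J_i$. It depends only on the noise at times in $t+J_j$ with $j<i$, all of which are earlier. Hence $y[k]-\Gamma[0]\xi[k]$ is a fixed function of at most $\alpha^2$ immediately preceding samples of $\xi$. Also $\|y\|_\infty\le\alpha^2$.

By Lemma 3(c), we may replace $\Delta\Theta K'$ by $M$, and $K^*$ by $M^*\Theta\Phi$, with error $O(\alpha^{-\infty})$. Together with (8), this gives
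$$\Delta\Theta y=B^{-1}\sum_tS^tMx^t+\Lambda^{-2}|\Delta|\Theta\Phi\,\xi+O(\alpha^{-\infty}),$$
uniformly in time. The first term is controlled by (11). The second is the output of a filter whose coefficients have Euclidean norm $O(\Lambda^{-2})$ and absolute sum $O(\alpha)$. By Azuma's inequality, its modulus at a given time is at most $1/\Lambda$ on an overwhelming event. Thus there is $\epsilon_\alpha\to0$ such that, for every admissible noise and every $k$,
$$\mathbb E\big(|(\Delta\Theta y)[k]|-1-\epsilon_\alpha\big)_+=O(\alpha^{-\infty}).\tag{12}$$
Since $-\xi$ is also admissible, we may replace $y$ by its odd part as a function of $\xi$.

*Step 3: worst-case signs.* Let $\Xi$ be the truncation of $\Delta\Theta$ to delays at most $\alpha^8$. The derivative bound for $\Delta\Theta$ and Cauchy–Schwarz give $\|\Delta\Theta-\Xi\|_1=O(\alpha^{-3})$. Put $n=\lceil\alpha^9\rceil$.

A *strategy* assigns to each $\sigma\in\{\pm1\}^n$ a sequence $\tilde y(\sigma)$, supported in $[1,n+\alpha^2]$ and bounded by $\alpha^2$. For $k\le n$, we require that $\tilde y[k]-\Gamma[0]\sigma[k]$ depend only on earlier signs. The strategies form a compact convex set.

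Fix any probability law for $\sigma$. Let $b[k]$ be the conditional mean of $\sigma[k]$ given its past, taken to be zero on null histories. With independent uniform signs $\sigma'[k]$, put
$$\xi[k]=\begin{cases}\sigma[k]-b[k]+b[k]\sigma'[k],&1\le k\le n,\\ \sigma'[k],&\text{otherwise.}\end{cases}$$
This noise is admissible. Let $\tilde y(\sigma)$ be the average of $y$ over $\sigma'$. Because $y$ is odd and has memory at most $\alpha^2$, this average has the required support, and it is a strategy. Summing (12) over the $O(n)$ relevant times and using convexity gives
$$\mathbb E\|\Xi\tilde y(\sigma)\|_\infty\le1+o(1),$$
uniformly in the law of $\sigma$.

This expectation is convex in the strategy and linear in the law. By the minimax theorem [20], a single strategy satisfies $\|\Xi\tilde y(\sigma)\|_\infty\le1+o(1)$ for every $\sigma$.

*Step 4: arbitrary errors and infinite time.* Extend this strategy to $e\in[-1,1]^n$ by averaging over independent signs with means $e[k]$. The extension is multilinear, and it preserves both causality and the norm bound. For $e:\mathbb Z\to[-1,1]$, set
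$$y=\frac1n\sum_{t\in\mathbb Z}S^t\,\tilde y(e[t+1],\dots,e[t+n]).$$
Then $y[k]$ equals $\Gamma[0]e[k]$ plus a fixed multilinear polynomial in earlier samples. At most $n+\alpha^2+\alpha^8$ terms contribute to each entry of $\Xi y$. Also $\|y\|_\infty=O(\alpha^2)$. Hence $\|\Delta\Theta y\|_\infty\le1+o(1)$. Take the odd part of $y$ and multiply it by $s/\Gamma[0]$. Since $s<s_0$, this proves the theorem. ∎

### D. Proof of Theorem 3

Suppose that such a triple exists. Take $A$ from Lemma 2 for $\mu_0$. Apply Lemma 3(b) to $A^{-1}$, obtaining $g=g_{A^{-1}}$, $\Gamma$ and $\Phi$. Then $\Gamma[0]\ge1/s_0-o(1)$.

Define $Z$ by (10) with $K=K_\Phi$, using auxiliary randomness independent of $(w,v,\xi)$. The $Z_i$ are independent. By Lemma 4, each is within $2\alpha^{-1/4}$ of a standard Gaussian in total variation. Apply a maximal coupling separately to each $Z_i$, with fresh randomness, to obtain a standard Gaussian vector $\hat Z$. The fourth moments of $|Z_i|$ and $|\hat Z_i|$ are at most poly, so $\mathbb E|\hat Z-Z|^2=o(1)$. Let $X\sim\mu_0$ be the image of $\hat Z$ under the sequential map.

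Put $W=M^*w$. Stationarity and $g_I\le1$ give $\mathbb E|W|^2\le B$. We estimate $\mathbb E\langle W,\nabla V(X)\rangle$ in two ways.

*Upper estimate.* The coordinates of $\nabla V(X)$ are independent and centered. They satisfy
$$\mathbb E|\psi'|=2\Big/\int_{\mathbb R}e^{-\psi}=1+o(1),\qquad\mathbb E\psi'^2=\mathbb E\psi''\le C .$$
Since $|w|\le1$, Lemma 3(a) gives
$$\mathbb E\langle W,\nabla V(X)\rangle\le B\,\mathbb E|\psi'|+\sqrt C\,\|I-M\|_r=(1+o(1))B.\tag{13}$$

*Lower estimate.* Let $W'=K_{1/\bar\Delta}^*(v+s\xi)$. Condition 1 and Lemma 3(c) give $|W-W'|\le\alpha^{-1/4}$.

The vector $W_i'$ depends only on $(v,\xi)$ up to the end of $J_i$. By condition 2, the pair $(W_i',X_{\le i})$ is independent of the variables used to generate $X_{i+1},\dots,X_m$ from $X_{\le i}$. Hence
$$\mathbb E\langle W_i',\nabla V(X)\rangle=\mathbb E\langle W_i',P_i\nabla F_i(X_{\le i})\rangle .$$
Sum over $i$ and apply Lemma 2(a). Then replace $W'$ by $W$ and $\hat Z$ by $Z$. The term containing $Z'$ has mean zero, so Lemma 3(c) gives
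$$\mathbb E\langle W,\nabla V(X)\rangle=\mathbb E\langle M^*w,A^{-1}M^*\Theta\bar\Phi\xi\rangle+o(B).$$
By stationarity and Lemma 3(b), the expectation on the right equals
$$B\,\mathbb E\big[\xi[0]\,(g\Phi\bar\Theta w)[0]\big].$$

By (8), replacing $g\Phi$ by $\Gamma\Delta$ changes the last expectation by $O(\Lambda^{-2})$. Replacing $\Delta\bar\Theta w$ by $v+s\xi$ then changes it by at most $\|\Gamma\|_1/\alpha=o(1)$. Since $\Gamma$ is causal, condition 2 gives
$$\mathbb E\big[\xi[0]\,(\Gamma(v+s\xi))[0]\big]=s\Gamma[0].$$
Therefore $\mathbb E\langle W,\nabla V(X)\rangle\ge(s/s_0-o(1))B$. This contradicts (13) for large $\alpha$. ∎

### E. Proof of Theorem 1

From now on, $\alpha$ is fixed and $\lambda\to\infty$.

**Lemma 5.** Let $\varphi\ge0$ be smooth, even and compactly supported, with $\int_{\mathbb R}\varphi=2\pi$. Let $N_\lambda$ be the outer filter with
$$\log|N_\lambda(\omega)|=-\alpha\lambda\sum_j\varphi\big(\lambda(\omega-\omega_j)/\rho_j\big),$$
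where differences of frequencies are taken in $[-\pi,\pi]$. Then $N_\lambda[0]=e^{-\alpha}$. Moreover, $N_\lambda\to\Theta$ locally uniformly away from the $\omega_j$, and $\|\Delta N_\lambda-\Delta\Theta\|_1\to0$.

*Proof:* The leading coefficient follows from the definition. All three filters factor over $j$, so it suffices to treat one band, centered at zero and of weight one. Outside the support of $\varphi(\lambda\,\cdot)$,
$$\log N_\lambda(\omega)=-\frac{i\alpha}{2\pi}\int_{\mathbb R}\cot\frac{\omega-t}2\;\lambda\varphi(\lambda t)\,dt .$$
This converges to $\log\Theta$, together with its derivative, locally uniformly away from zero. The derivative is $O(\omega^{-2})$ when $\lambda|\omega|$ exceeds a sufficiently large constant.

The Fourier coefficients of $\log N_\lambda$ are $O((1+k/\lambda)^{-3})$, so the derivative is also $O(\lambda^2)$ everywhere. Since $|N_\lambda|\le1$, the functions $(\Delta N_\lambda)'$ are uniformly bounded. Thus $\Delta N_\lambda$ and its derivative converge in $L^2$. Cauchy–Schwarz gives convergence in $\|\cdot\|_1$. ∎

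**The upper bound.** Let $s=(1-\varepsilon/2)s_0$ and $\alpha=\log(s\kappa)$. For large $\kappa$, apply Theorem 2 with some $s'\in(s,s_0)$ and rescale. We obtain a feedback law $y=v+se$ with $\|\Delta\Theta y\|_\infty\le s/s'<1$.

Choose $\theta<1$ with $\theta\alpha>\log((1-\varepsilon)s_0\kappa)$, and choose $\varphi\ge\theta$ on a neighborhood of $[-\pi,\pi]$. Set $e[k]=0$ for $k<0$, so that $y$ also vanishes at negative times. Define
$$w=hN_\lambda\Delta y .$$
Since $y$ is uniformly bounded, Lemma 5 gives $\|w\|_\infty\le h$ for all $e$ once $\lambda$ is large.

We have $w[k]=\frac\delta2e[k]+\hat w[k]$, where $\hat w[k]$ is determined by earlier values of $e$. At time $k$, round $r[k]-\hat w[k]$ to a nearest point $u[k]$ of the infinite progression of step $\delta$ that contains $U$. Put
$$e[k]=\tfrac2\delta\big(r[k]-\hat w[k]-u[k]\big)\in[-1,1].$$
Then $r-u=w$, so $|u[k]|\le1+h$. Hence $u[k]\in U$, and this rule defines an ADC.

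By (1), $\sup|G_\lambda N_\lambda|\le e^{-\theta\alpha\lambda}$ for large $\lambda$. The sequence $h\Delta y$ is bounded independently of $\lambda$ and of the input. The worst-case cost is therefore $O(e^{-2\theta\alpha\lambda})$, which proves the upper bound.

**The lower bound.** Put
$$s=(1+\varepsilon/2)s_0,\qquad a=h+\delta,\qquad\delta'=(1-\varepsilon/4)\delta,\qquad e^\alpha=2as/\delta' .$$
For large $\kappa$, Theorem 3 applies and $e^\alpha<(1+\varepsilon)s_0\kappa$. Choose $\varphi$ supported in $[-\pi,\pi]$ with $\alpha\max\varphi<\log((1+\varepsilon)s_0\kappa)$.

Suppose that, along a sequence $\lambda\to\infty$, there are randomized ADCs with average-case cost below $((1+\varepsilon)s_0\kappa)^{-2\lambda}$. Normalize the error as $w=(r-u)/a$, so that $|w|\le a':=(2+h)/a$. Define
$$z=\Delta(N_\lambda^{-1}-\bar\Theta)w .$$
Outside $\Pi_\lambda$ we have $N_\lambda^{-1}=\bar N_\lambda$. Lemma 5 therefore gives, uniformly on the circle,
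$$|\Delta(N_\lambda^{-1}-\bar\Theta)|^2\le o(1)+O(e^{2\alpha\lambda\max\varphi})\,|G_\lambda|^2 .$$
These filters have summable coefficients and $w$ is bounded. Parseval's identity, applied to long segments of $w$, yields
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\,z[k]^2\to0\qquad(\lambda\to\infty).\tag{14}$$

A *tree of depth $n$* is a map $\xi\in\{\pm1\}^n\mapsto w\in[-1,1]^n$ such that $w[k]-\frac{\delta'}{2a}\xi[k]$ depends only on earlier signs. Fix a past $(w[k])_{k\le0}$ bounded by $a'$. Let $\mathcal W\subset[-a',a']^n$ be the set of segments $(w[1],\dots,w[n])$ that have a continuation bounded by $a'$ for which
$$|z[k]|\le1/\alpha\qquad(1\le k\le n).$$
The set $\mathcal W$ is convex.

*Claim 1. There is $n$, independent of $\lambda$ and of the past, such that $\mathcal W$ contains no tree.*

Otherwise, take such a tree for every $n$, fix a continuation for each leaf, and let $\xi$ be uniform. The causal filter $\Delta N_\lambda^{-1}$ has leading coefficient $e^\alpha$. Hence $\Delta N_\lambda^{-1}w=v+s\xi$ on $[1,n]$, where $v[k]$ depends only on earlier signs. On this interval,
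$$|\Delta\bar\Theta w-v-s\xi|\le1/\alpha,$$
so $v$ is bounded independently of $n$ and $\lambda$.

Extend $v$ and $\xi$ by zero, and move the time origin to a uniformly random point of $[1,n]$. Take a weak limit of the laws of $(w,v,\xi)$ in the product topology, along a subsequence $n\to\infty$. The limit is stationary. Condition 1 of Theorem 3 passes to the limit because $\|\Delta\bar\Theta\|_1<\infty$. Condition 2 passes to the limit because independence is preserved under weak convergence. This contradicts Theorem 3.

*Claim 2. If a convex set $\mathcal W\subset\mathbb R^n$ contains no tree, then after any history the next $n$ errors fall outside $\mathcal W$ with conditional probability at least $p_0^n$, where $p_0=(\delta-\delta')/2$.*

We use induction on $n$. For $n=0$, the set is empty. For $n\ge1$, let $\mathcal I$ be the set of values of $aw[1]$ for which the corresponding section of $\mathcal W$ contains a tree of depth $n-1$. Convex combinations of trees are trees, so $\mathcal I$ is an interval.

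The interval $\mathcal I$ cannot contain two points of $[-a,a]$ at distance $\delta'$, since they would give a tree of depth $n$. Thus it has length at most $\delta'$, or lies in $(-\infty,-a+\delta']$, or lies in $[a-\delta',\infty)$. In each case, $\mathcal I+U$ misses a subset of $[-1,1]$ of measure at least $\delta-\delta'$. The first case uses $\delta\le2$, and the other two use $a=h+\delta$.

With probability at least $p_0$, the next input lies in that subset. Then $aw[1]\notin\mathcal I$ whichever level is chosen, and the induction hypothesis applies to the resulting section. This proves the claim.

The actual future errors form a continuation bounded by $a'$. The two claims therefore show that every window of $n$ consecutive nonnegative times satisfies
$$\sum_k\mathbb E\,z[k]^2\ge p_0^n\alpha^{-2}.$$
The right side and $n$ do not depend on $\lambda$. This contradicts (14) and completes the proof. ∎
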